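# Lower bounds for the angle condition of rank reduction in the tensor-train format

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how far the angle condition that Vermeylen and Van Barel (2024) proved for tensor-train (TT) rounding can be improved. When a tensor of order $d$ and mode size $n$ is reduced from TT-rank $R$ to TT-rank $r$, their constant is $\omega_0=(r/R)^{(d-2)/2}$. An example shows that it is sharp for TT-rounding if $n=R\ge 2r$. Unless FPT = W[1], no polynomial-time algorithm attains $\omega_0^{o(1)}$ or, for fixed $n$, $e^{-o(d)}$, at any computable rate. On the other hand, $e^{-\varepsilon d}$ is attained in time $S^{O(\kappa)}$, where $S$ is the input size and $\kappa=nr^2\varepsilon^{-1}\ln(1/\varepsilon)$. Our main result is a matching reduction: for small $\varepsilon\le(nr^2)^{-4}$, a gap-3SAT instance with $N$ clauses can be encoded in a rank reduction problem of size $2^{O(N/\kappa)}$, up to polynomial factors. In this range the exponent therefore cannot be lowered to $\kappa^{1-\zeta}$ for any $\zeta>0$, unless 3SAT has a randomized algorithm with running time $2^{O(N^c)}$ for some $c<1$.

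## 1 Introduction

We consider the *rank reduction problem*

$$
\min_{X\in\mathbb R^{n\times\cdots\times n}_{\le r}}\|A-X\|, \tag{1}
$$

where $\mathbb R^{n\times\cdots\times n}_{\le r}$ is the variety of real tensors of order $d$ whose TT-ranks are all at most $r$, and the norm is the Frobenius norm. The tensor $A$ is given by a *tensor-train decomposition (TTD)* [16],

$$
A(j_1,\dots,j_d)=A_1(j_1)A_2(j_2)\cdots A_d(j_d),\qquad A_i(j)\in\mathbb R^{R_{i-1}\times R_i},
$$

with $R_0=R_d=1$ and $R:=\max_iR_i\ge r$. All solutions of (1) have the norm

$$
\nu(A):=\max\big\{\langle A,X\rangle \;\big|\; X\in\mathbb R^{n\times\cdots\times n}_{\le r},\ \|X\|=1\big\}.
$$

An algorithm *attains the angle constant* $\omega$ if it returns a TTD with ranks at most $r$ of a tensor $X$ such that

$$
\langle A,X\rangle=\|X\|^2,\qquad \|X\|\ge\omega\,\nu(A). \tag{2}
$$

Problem (1) is the rank-decreasing step in the Riemannian rank-adaptive method of Vermeylen and Van Barel [20]. They proved [20, Theorem 3.5] that TT-rounding [16] attains

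$$
\omega_0:=(r/R)^{(d-2)/2}. \tag{3}
$$

This constant decays exponentially in the order. We ask whether the decay is due to the analysis, to the algorithm, or to the problem.

The earlier results known to us do not decide this. Solving (1) exactly is NP-hard [12], as is finding the smallest entry of a TTD [18], but this does not determine which constants $\omega$ can be attained. Mahankali, Woodruff and Zhang [14] give algorithms and conditional lower bounds for the relative error of the residual. Recent algorithms for product states and matrix product states [1, 4, 7] control an additive error in the overlap. Neither type of guarantee implies (2), because $\nu(A)/\|A\|$ can be exponentially small.

Let $S$ be the bit size of the input, and put

$$
p:=nr^2,\qquad \kappa:=\frac p\varepsilon\ln\frac1\varepsilon. \tag{4}
$$

Thus $p$ is the number of entries in one core of the output. We prove the following.

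- The constant (3) is sharp for TT-rounding if $n=R\ge2r$ (Proposition 3.1).
- A different sweep attains $\omega=e^{-\varepsilon d}$ in time $S^{O(\kappa)}$ (Theorem 3.2). For fixed $n$ and $r$, every base below one is therefore attainable in polynomial time.
- Unless FPT = W[1], the degree of the polynomial cannot be made independent of $\varepsilon$. The same holds for the constant $\omega_0^\varepsilon$ when $n$ is part of the input (Theorem 4.1).
- For small $\varepsilon\le p^{-4}$, the exponent $\kappa$ corresponds, up to a constant factor, to exhaustive search for gap-3SAT (Theorem 4.2). In this range it cannot be replaced by $\kappa^{1-\zeta}$, provided that 3SAT with $N$ clauses requires randomized time $2^{N^{1-o(1)}}$ (Corollary 4.3).

The last item is the main result. Its difficulty is that a mode of size $n$ holds only $\log_2n$ bits in mutually orthogonal states, whereas the reduction has to store about $nr^2\ln(1/\varepsilon)$ bits per mode. We store them in the continuous parameters of the cores and read them with multilinear forms of norm at most one.

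Section 2 contains the preliminaries. Section 3 gives the example, the algorithm and the building blocks of the hard tensors. Section 4 proves the lower bounds and transfers them to the tangent cone.

## 2 Preliminaries

In this section, we fix the notation and recall the facts about TTDs and about hard problems that are needed later.

### 2.1 Notation

Throughout, $n\ge2$, $r\ge1$, and $1/\varepsilon$ is an integer that is at least $2$. The imaginary unit is $\mathrm i$, and $\|\cdot\|_2$ is the spectral norm of a matrix.

For a Euclidean space $\mathcal H$, we identify $F\in\mathcal H^{\otimes M}$ with a multilinear form and write

$$
\|F\|_\sigma:=\max\big\{|F(x_1,\dots,x_M)| \;\big|\; \|x_1\|=\dots=\|x_M\|=1\big\}.
$$

### 2.2 Properties of the tensor-train decomposition

The right unfolding of a core $Y_i\in\mathbb R^{r_{i-1}\times n\times r_i}$ is denoted by $Y_i^{\mathrm R}\in\mathbb R^{r_{i-1}n\times r_i}$. We use the following standard facts [16].

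- The $i$th TT-rank is the rank of the unfolding that separates the first $i$ modes from the others. Contracting some leading modes with a fixed tensor does not increase the remaining TT-ranks.
- TTDs can be added, and their ranks then add. Inner products of TTDs can be computed in polynomial time.
- Since $(Y_1\cdots Y_i)^{\mathrm R}=\big(I_n\otimes(Y_1\cdots Y_{i-1})^{\mathrm R}\big)Y_i^{\mathrm R}$, we have

$$
\|Y_1\cdots Y_d\|\le\prod_{i=1}^d\|Y_i^{\mathrm R}\|_2. \tag{5}
$$

- Every unit tensor of TT-rank at most $r$ has a TTD with $r_1=\dots=r_{d-1}=r$ and $\|Y_i^{\mathrm R}\|_2\le1$ for all $i$. It is obtained by orthogonalizing from left to right and padding with zeros.

### 2.3 Cost of an approximate projection

Input and output cores are dense arrays of rational numbers, and time is measured in bit operations. Algorithms are deterministic unless stated otherwise. Condition (2) implies

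$$
\omega\,\nu(A)\le\|X\|\le\nu(A). \tag{6}
$$

Our lower bounds use only (6). They therefore also hold for estimating $\nu(A)$ within the factor $\omega$.

### 2.4 Hard problems

In *$k$-SUM*, we are given $k$ lists of integers and ask whether one entry can be chosen from each list such that the sum is zero. This problem is W[1]-hard with parameter $k$, and NP-hard if $k$ is unbounded. Both facts follow from the hardness of finding a clique [10] by a standard encoding. One list chooses each vertex of the clique, one list chooses each edge, and every equation "endpoint = vertex" occupies its own digit in a large base.

In *gap-3SAT*, with fixed constants $B\in\mathbb N$ and rational $\gamma\in(0,1]$, we are given a formula with $N$ clauses. Each clause has between one and three distinct variables, and each variable occurs in at most $B$ clauses. A *yes-instance* is satisfiable. In a *no-instance*, every assignment violates at least $\gamma N$ clauses.

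**Lemma 2.1** (PCP theorem of nearly linear size [9], with bounded occurrences [17]). *For suitable constants $B$ and $\gamma$, there is a polynomial-time reduction from 3SAT with $N_0$ clauses to gap-3SAT with at most $N_0(\log N_0)^{O(1)}$ clauses.*

The following assumption is implied by the randomized exponential time hypothesis, but does not require fully exponential time. See [6] for lower bounds from assumptions of this type.

**Hypothesis 2.2.** *For no $c<1$ does a bounded-error randomized algorithm decide 3SAT with $N_0$ clauses in time $2^{O(N_0^c)}$.*

## 3 Methodology

We first treat two algorithms for (1), and afterwards the constructions from which the lower bounds are assembled. All results in this section are unconditional.

### 3.1 Rank reduction

#### 3.1.1 Worst case of TT-rounding

**Proposition 3.1.** *Let $d\ge3$ and $n=R\ge2r$. For every $\eta\in(0,1)$, there is a TTD $A$ with ranks $R$ for which every output $X$ of TT-rounding satisfies*

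$$
\|X\|^2\le\frac{(1+\eta)^{d-1}}{1-\eta}\,\omega_0^2\,\nu(A)^2.
$$

*Proof.* Let all indices run over $\mathbb Z_R$, and choose disjoint sets $J_+,J_-\subseteq\mathbb Z_R$ of size $r$. Define a probability vector by $\pi(b):=(1\pm\eta)/R$ on $J_\pm$ and $\pi(b):=1/R$ elsewhere. Let $P(a,b):=\delta_{ab}$ for $a\in J_-$, and $P(a,b):=\pi(b)$ otherwise. The cores are

$$
A_1(j,b):=\sqrt{\pi(b)}\,\delta_{j,b},\qquad
A_i(a,j,b):=\sqrt{P(a,b)}\,\delta_{j,b-a},\qquad
A_d(a,j):=\delta_{j,-a},
$$

where $1<i<d$. The left unfoldings of $A_2,\dots,A_d$ have orthonormal rows, as required in [20, Algorithm 3].

Let $\Gamma_i$ be the Gram matrix of the columns of the matrix that is truncated in step $i$. Then $\Gamma_1=\operatorname{diag}(\pi)$. If the retained part of $\Gamma_i$ is $\operatorname{diag}(w)$, then $\Gamma_{i+1}$ is diagonal with entries $\sum_aw(a)P(a,b)$. By induction, $\Gamma_i=\pi(J_+)^{i-1}\operatorname{diag}(\pi)$, and every truncation retains exactly the coordinates in $J_+$. Hence

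$$
\|X\|^2=\pi(J_+)^{d-1}=\big((1+\eta)r/R\big)^{d-1}.
$$

On the other hand, $A(a,0,\dots,0,-a)=\sqrt{\pi(a)}$ for $a\in J_-$. Keeping only these $r$ entries gives a tensor of TT-rank at most $r$. Thus $\nu(A)^2\ge(1-\eta)r/R$, and the claim follows. ∎

#### 3.1.2 Algorithm with an arbitrary base

We replace the maximum in the definition of $\nu(A)$ by a high moment, which can be evaluated in the TT format. Estimating a maximum by moments follows Barvinok [2]. Kronecker powers are used in the same way for matrix products by Blondel and Nesterov [5].

Let $r_0=r_d=1$ and $r_i=r$ otherwise. Let $\mathcal B_i$ be the set of cores $Y\in\mathbb R^{r_{i-1}\times n\times r_i}$ with $\|Y^{\mathrm R}\|_2\le1$. Lemma A.1 gives sets $\mathcal N_i\subseteq\mathcal B_i$ of rational cores such that, for every linear functional $\varphi$,

$$
|\mathcal N_i|\le(17/\varepsilon)^p,\qquad
\max_{\mathcal N_i}|\varphi|\ge e^{-\varepsilon/2}\max_{\mathcal B_i}|\varphi|. \tag{7}
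$$

With $W_i(Y):=\sum_{j=1}^nA_i(j)\otimes Y(j)$, we have $\langle A,Y_1\cdots Y_d\rangle=W_1(Y_1)\cdots W_d(Y_d)$.

**Algorithm 1** (Rank reduction by moments).

*Require:* a TTD of $A\ne0$, the rank $r$, and $\varepsilon$.

1. Set $s\gets2p\varepsilon^{-1}\lceil\log_2(17/\varepsilon)\rceil$, $z_d\gets1$ and $w_0\gets1$.
2. For $i=d,\dots,1$, set $z_{i-1}\gets|\mathcal N_i|^{-1}\sum_{Y\in\mathcal N_i}W_i(Y)^{\otimes s}z_i$.
3. For $i=1,\dots,d$, choose $Y_i\in\mathcal N_i$ that maximizes $\big(w_{i-1}W_i(Y_i)\big)^{\otimes s}z_i$, and set $w_i\gets w_{i-1}W_i(Y_i)$.
4. Set $Y\gets Y_1\cdots Y_d$.

*Ensure:* $X=\langle A,Y\rangle\,Y/\|Y\|^2$.

**Theorem 3.2.** *Algorithm 1 attains $\omega=e^{-\varepsilon d}$ in time $S^{O(\kappa)}$, with an absolute constant in the exponent.*

*Proof.* Start from a maximizer in the definition of $\nu(A)$, written with cores in $\mathcal B_i$, and apply (7) to one core at a time. This gives a point of $\mathcal N_1\times\dots\times\mathcal N_d$ whose inner product with $A$ has absolute value at least $e^{-\varepsilon d/2}\nu(A)$.

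The number $z_0$ is the mean of the $s$th powers of all these inner products. As $s$ is even,

$$
z_0^{1/s}\ge(17/\varepsilon)^{-pd/s}e^{-\varepsilon d/2}\nu(A)\ge e^{-\varepsilon d}\nu(A).
$$

In step 3, the mean of the quantity that is maximized equals $w_{i-1}^{\otimes s}z_{i-1}$. Hence $w_i^{\otimes s}z_i$ is nondecreasing in $i$, and $\langle A,Y\rangle^s\ge z_0$. By (5), $\|Y\|\le1$. Therefore $\|X\|=|\langle A,Y\rangle|/\|Y\|\ge e^{-\varepsilon d}\nu(A)$, and the final scaling gives the equality in (2).

The matrices in the algorithm have at most $(Rr)^s$ rows and columns, with $s=O(\kappa)$ and $n,r,R,d\le S$. The sets $\mathcal N_i$ are constructed in time $(p/\varepsilon)^{O(p)}$. After clearing denominators, all numbers have bit length polynomial in $S$ and $s$. This gives the time bound. ∎

### 3.2 Construction of hard tensors

Let $\ell:=\max\{1,\lceil\log_nr\rceil\}$, so that $r\le n^\ell\le nr$. A *group* consists of $b$ consecutive modes, and its space is $\mathcal H:=(\mathbb R^n)^{\otimes b}$. We let $\mathcal S\subseteq\mathcal H$ denote the set of unit tensors of TT-rank at most $r$.

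#### 3.2.1 Separators

An approximation of rank $r>1$ can couple different groups. To make this useless, we insert the *separator*

$$
\Phi:=\sum_{j=1}^re_j\otimes e_j\in\mathbb R^{n^\ell}\otimes\mathbb R^{n^\ell},
$$

regarded as a tensor of order $2\ell$. Such maximally entangled tensors are a familiar tool in the study of Schmidt rank [19]. For $F\in\mathcal H^{\otimes M}$, let $F^\sharp$ be $F\otimes\Phi^{\otimes M}$, with the modes ordered such that one separator follows each group.

The order of $F^\sharp$ is $M(b+2\ell)$. A TTD of $F$ with mode space $\mathcal H$ and ranks at most $R'$ gives a TTD of $F^\sharp$ with ranks at most $R'\max\{n^b,r\}$. Indeed, the first $b-1$ cores of a group only append their mode index to the rank index. The cores of a separator are those of $\Phi$, tensored with an identity matrix.

**Lemma 3.3.** *For every $F\in\mathcal H^{\otimes M}$,*

$$
\max_{x_1,\dots,x_M\in\mathcal S}|F(x_1,\dots,x_M)|\ \le\ r^{-M/2}\nu(F^\sharp)\ \le\ \|F\|_\sigma.
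$$

*Proof.* The tensor $\Phi$ has $r$ nonzero entries, so its TT-ranks are at most $r$. The left inequality follows by taking $X=\pm r^{-M/2}x_1\otimes\Phi\otimes\dots\otimes x_M\otimes\Phi$.

For the right inequality we use induction on $M$, the scalar case $M=0$ being trivial. Let $X$ be a unit tensor of TT-rank at most $r$. An SVD at the middle of the first separator gives

$$
X=\sum_\alpha\sigma_\alpha U_\alpha\otimes V_\alpha,\qquad
U_\alpha=\sum_jU_{\alpha j}\otimes e_j,\qquad
V_\alpha=\sum_je_j\otimes V_{\alpha j}.
$$

Here $U_\alpha$ and $V_\alpha$ have norm one, and $U_{\alpha j}\in\mathcal H$. There are at most $r$ positive values $\sigma_\alpha$, so $\sum_\alpha\sigma_\alpha\le\sqrt r$.

Each $V_{\alpha j}$ is obtained by contracting the leading modes of $X$ with $\sigma_\alpha^{-1}U_\alpha\otimes e_j$. It therefore has TT-rank at most $r$. By the induction hypothesis,

$$
\langle F^\sharp,X\rangle
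=\sum_\alpha\sigma_\alpha\sum_{j\le r}\big\langle F(U_{\alpha j},\cdot)^\sharp,V_{\alpha j}\big\rangle
\le r^{(M-1)/2}\|F\|_\sigma\sum_\alpha\sigma_\alpha\sum_j\|U_{\alpha j}\|\,\|V_{\alpha j}\|.
$$

The inner sum is at most one by the Cauchy–Schwarz inequality. ∎

#### 3.2.2 Reading a parameter as a phase

In the rest of this section, we take

$$
b:=3\ell,\qquad q:=\lfloor\sqrt r\rfloor^2,\qquad D:=\ell(n-1)q^2.
$$

Since $r/4\le q\le r$, we have $\ell p/32\le D\le\ell p$. The next lemma turns any of $D$ parameters of a tensor in $\mathcal S$ into a complex phase. It is essential that the error is of third order.

**Lemma 3.4.** *There are a map $x:\mathbb R^D\to\mathcal S$ and complex-valued bilinear forms $\beta_{a,\tau}$ on $\mathcal H$, for $a=1,\dots,D$ and $\tau\in[-1,1]$, with the following properties.*

1. *$|\beta_{a,\tau}(y,z)|\le1$ for all unit $y,z\in\mathcal H$.*
2. *If $q\|u\|^2\le1$, then $\big|\beta_{a,\tau}(x(u),x(u))-e^{2\mathrm i\tau u_a}\big|\le10\|u\|^3$.*

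*Proof.* Arrange $u\in\mathbb R^D$ as matrices $u_{i,j}\in\mathbb R^{q\times q}$, for $1\le i\le\ell$ and $2\le j\le n$. Put $G_{i,1}:=I_q$ and $G_{i,j}:=\sqrt q\,u_{i,j}$ for $j\ge2$. Merge the first $\ell$ modes of a group into an index $\alpha$ and the last $\ell$ modes into an index $\alpha'$. Define

$$
Z(u)(\alpha,j_1,\dots,j_\ell,\alpha'):=q^{-1/2}\big(G_{1,j_1}\cdots G_{\ell,j_\ell}\big)_{\alpha\alpha'}
$$

for $\alpha,\alpha'\le q$, and let all other entries be zero. Every unfolding either factors through $\mathbb R^q$ or has at most $q$ nonzero rows or columns. Hence $x(u):=Z(u)/\|Z(u)\|$ lies in $\mathcal S$.

Sorting the entries by the number of indices $j_i\ne1$ gives an orthogonal decomposition

$$
Z(u)=E_0+\sum_{a=1}^Du_aE_a+Z'(u),
$$

where $E_0:=Z(0)$ has norm one and $E_1,\dots,E_D$ are coordinate tensors. If $q\|u\|^2\le1$, submultiplicativity of the Frobenius norm gives

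$$
\|Z'(u)\|^2\le\frac1q\sum_{k\ge2}\frac{(q\|u\|^2)^k}{k!}\le\|u\|^2,
\qquad\text{so}\qquad
1\le\|Z(u)\|^2\le1+2\|u\|^2. \tag{8}
$$

For $y\in\mathcal H$, write $y_a:=\langle E_a,y\rangle$, $a=0,\dots,D$. Define

$$
\beta_{a,\tau}(y,z):=\langle y,z\rangle+\mathrm i\tau(y_0z_a+y_az_0)-2\tau^2y_az_a. \tag{9}
$$

For a unit tensor $y$, we have $y_0^2+y_a^2\le1$, and thus

$$
|\beta_{a,\tau}(y,y)|^2=1-4\tau^2y_a^2\big(1-y_0^2-\tau^2y_a^2\big)\le1.
$$

For every real $\phi$, the real symmetric form $\operatorname{Re}(e^{\mathrm i\phi}\beta_{a,\tau})$ therefore has spectral norm at most one. This proves the first property.

Furthermore,

$$
\beta_{a,\tau}(x(u),x(u))=1+\frac{2\mathrm i\tau u_a-2\tau^2u_a^2}{\|Z(u)\|^2}.
$$

By (8), removing the denominator changes this number by at most $4\|u\|\cdot2\|u\|^2$. What remains is the second-order Taylor polynomial of $e^{2\mathrm i\tau u_a}$, whose error is at most $\frac43\|u\|^3$. ∎

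#### 3.2.3 Memory cells

A *cell* consists of $2h$ consecutive groups. We store bits in a cell as the digits of a Hadamard transform of its parameters. A related packing of digits into sums underlies Lindström's solution of the coin-weighing problem [13].

**Lemma 3.5.** *Let $K\ge6$ be even, let $T\ge1$ be an integer, and let $h\ge D^3K^{6T+2}$ be a power of two. Put $L:=DhT$. There are real multilinear forms $g_1,\dots,g_L\in\mathcal H^{\otimes2h}$ with the following properties.*

1. *$\|g_k\|_\sigma\le1$ for all $k$.*
2. *For every $y\in\{-1,1\}^L$, there is a point of $\mathcal S^{2h}$ at which $|g_k-y_k|\le14/K$ for all $k$.*
3. *Each $g_k$ has an explicit TTD with mode space $\mathcal H$, ranks at most $2\dim\mathcal H$, and rational entries of $O(\log h)$ bits.*

*Proof.* Let $H\in\{-1,1\}^{h\times h}$ be the Sylvester–Hadamard matrix, so that $HH^\top=hI$. We index the forms by triples $(a,j,t)$ with $1\le a\le D$, $1\le j\le h$ and $0\le t<T$, and define

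$$
g_{ajt}(x_1,x_1',\dots,x_h,x_h'):=\operatorname{Re}\prod_{i=1}^h\beta_{a,\,H_{ji}K^{-t}}(x_i,x_i').
$$

The first property follows from Lemma 3.4. For the third, the rank index carries the real and imaginary parts of the partial product and, inside a pair, a coordinate index of $x_i$. The coefficients in (9) are rational because $\sqrt q$ is an integer.

For the second property, write $y_{ajt}=(-1)^{c_{ajt}}$ with $c_{ajt}\in\{0,1\}$. Define $v_1,\dots,v_h\in\mathbb R^D$ by

$$
(v_j)_a:=\pi\sum_{t=0}^{T-1}c_{ajt}K^t.
$$

Then $\|v_j\|\le\rho:=\sqrt DK^T$, and the assumption on $h$ reads $\rho^3/\sqrt h\le1/K$. Since $K$ is even, $K^{-t}(v_j)_a$ differs from $\pi c_{ajt}$ by at most $\pi/(K-1)$ modulo $2\pi$. Thus

$$
\big|\cos\big(K^{-t}(v_j)_a\big)-y_{ajt}\big|\le4/K. \tag{10}
$$

For signs $\xi_1,\dots,\xi_h$, put

$$
u^{(i)}:=\frac1{2h}\sum_{j=1}^h\xi_jH_{ji}v_j.
$$

The orthogonality of $H$ gives

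$$
2\sum_iH_{ji}u^{(i)}=\xi_jv_j,\qquad \sum_i\|u^{(i)}\|^2\le\rho^2. \tag{11}
$$

For independent uniform signs and any vectors $w_j$, expanding the fourth power gives $\mathbb E\|\sum_j\xi_jw_j\|^4\le3(\sum_j\|w_j\|^2)^2$. We can therefore fix the signs such that $\sum_i\|u^{(i)}\|^4\le\rho^4/h$. The Cauchy–Schwarz inequality and $q\le\sqrt D\le\rho$ now yield

$$
\sum_i\|u^{(i)}\|^3\le\frac{\rho^3}{\sqrt h}\le\frac1K,
\qquad
q\|u^{(i)}\|^2\le\frac{\rho^3}{\sqrt h}\le1.
$$

Take $x_i=x_i':=x(u^{(i)})$. All factors in $g_{ajt}$ lie in the unit disc, so the errors in Lemma 3.4 add up to at most $10/K$. By (11), the product is within $10/K$ of $\exp(\mathrm i\xi_jK^{-t}(v_j)_a)$. The real part of this number does not depend on $\xi_j$, and (10) completes the proof. ∎

## 4 Lower bounds

We now assemble the constructions. The first bound needs only the separators, whereas the main theorem uses all three lemmas.

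### 4.1 Polynomial time

**Theorem 4.1.** *Fix $r\ge1$, and consider the following two tasks:*

- *(a) attain $\omega=\omega_0^\varepsilon$, with $n$ part of the input;*
- *(b) attain $\omega=e^{-\varepsilon d}$, for a fixed $n\ge2$.*

*Unless FPT = W[1], neither task can be solved in time $\phi(1/\varepsilon)S^{O(1)}$ with $\phi$ computable. Under the same assumption, neither can be solved in polynomial time if $\varepsilon=\varepsilon(d)$ is a computable function that decreases to zero.*

*Moreover, for fixed $n\ge2$ and $\zeta\in(0,1)$, it is NP-hard to attain $\omega=\exp(-d^{1-\zeta})$.*

*Proof.* Consider a $k$-SUM instance of at most $N$ bits, where $N\ge\max\{2,r\}$, and let $2\le n\le N$. Use groups of $b:=\lceil\log_nN\rceil$ modes, so that $N\le\dim\mathcal H\le N^2$. Repeat entries until every list has length $\dim\mathcal H$, and let $a_{i,j}$ be entry $j$ of list $i$.

We use Freivalds' fingerprints [11]. Let $f(j_1,\dots,j_k)$ be the fraction of the first $N^2$ primes that divide $\sum_ia_{i,j_i}$. If this sum is zero, then $f=1$. Otherwise its absolute value is at most $2^N$, so it has at most $N$ prime divisors and $f\le1/N$. Define

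$$
F(x_1,x_1',\dots,x_k,x_k'):=\sum_{j_1,\dots,j_k}f(j_1,\dots,j_k)\prod_{i=1}^kx_i(j_i)\,x_i'(j_i).
$$

For unit vectors, $\sum_j|x_i(j)x_i'(j)|\le1$. Hence $\|F\|_\sigma=\max f$, and this value is attained at coordinate tensors, which lie in $\mathcal S$.

For any integer $w\ge1$, let $A:=(F^{\otimes w})^\sharp$, where the $w$ copies of $F$ act on consecutive sets of groups. By Lemma 3.3,

$$
\nu(A)=r^{kw}(\max f)^w.
$$

A TTD of $F$ is obtained by carrying a prime, the partial sum modulo that prime and, inside a pair, the index $j_i$. The primes are at most $N^4$, so its ranks are at most $N^8$. Thus $A$ has ranks $R\le N^{10}$ and can be written down in time $(wN)^{O(1)}$.

Since $\ell\le b\le2\log_nN$, the order of $A$ is $d=2kw(b+2\ell)\le12kw\log_nN$. The values of $\nu(A)$ for yes- and no-instances therefore differ by a factor of at least $N^w\ge n^{d/(12k)}$. By (6), the instance is decided by any algorithm that attains

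$$
\omega>n^{-d/(12k)}. \tag{12}
$$

Let $\varepsilon\le1/(61k)$. In case (b), condition (12) holds because $1/61<(\ln2)/12$. In case (a), take $n:=N$. Then $\omega_0^\varepsilon\ge R^{-\varepsilon d/2}\ge n^{-5\varepsilon d}$, and (12) holds again.

With $w=1$ and $\varepsilon=1/(61k)$, a running time $\phi(1/\varepsilon)S^{O(1)}$ would make $k$-SUM fixed-parameter tractable. If $\varepsilon$ is a function of $d$, choose $w$, depending only on $k$, with $\varepsilon(w)\le1/(61k)$. Since $d\ge w$, the same conclusion follows. For the last statement, take $w:=(61k)^{\lceil1/\zeta\rceil}$. Then $d^{-\zeta}\le1/(61k)$, and the reduction is polynomial also for unbounded $k$. ∎

Since $w$ may be increased to $N^{10}$ or more, the theorem remains true for inputs with $R\le d$.

### 4.2 The exponent

Recall from (4) that $\kappa=nr^2\varepsilon^{-1}\ln(1/\varepsilon)$ is the exponent of Algorithm 1.

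**Theorem 4.2.** *Fix the constants $B$ and $\gamma$ of gap-3SAT. There are $C,\varepsilon_0>0$ and a randomized algorithm with the following property. Given $n\ge2$, $r\ge1$,*

$$
\varepsilon\le\min\{\varepsilon_0,\ (nr^2)^{-4}\},
$$

*and a formula with $N$ clauses, it runs in time at most $(N/\varepsilon)^C\,2^{CN/\kappa}$. It returns a rational number $\theta$ and a TTD $A$ of mode size $n$ and some order $d$, such that*

1. *for a yes-instance, $e^{-2\varepsilon d}\nu(A)^2>\theta$;*
2. *for a no-instance, $\nu(A)^2\le\theta$ with probability at least $0.99$.*

*Proof.* All implied constants depend only on $B$ and $\gamma$.

*Parameters.* Put $\mu:=6B(2B+7)/\gamma$, fix an even integer $K\ge672\mu/\gamma$, and put $\eta:=14/K$. Thus

$$
12\eta\mu\le\gamma/4. \tag{13}
$$

Let $h$ be the largest power of two with $h\le\gamma/(80\mu\ell\varepsilon)$, and let $T$ be the largest integer with $D^3K^{6T+2}\le h$. We have $D\le\ell p$, $\ell^4=O(p^{1/2})$ and $p\le\varepsilon^{-1/4}$. Consequently,

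$$
h/D^3=\Omega\big(\varepsilon^{-1}p^{-7/2}\big)=\Omega\big(\varepsilon^{-1/8}\big).
$$

If $\varepsilon_0$ is small enough, then $T\ge1$ and $T=\Theta(\ln(1/\varepsilon))$. Since $D=\Theta(\ell p)$, a cell from Lemma 3.5 holds

$$
L=DhT=\Theta(\kappa) \tag{14}
$$

bits.

By taking disjoint copies of the formula, we may assume that $N\ge36BL/\gamma^2$. This preserves yes- and no-instances and adds only $O(L)$ clauses, so it does not affect the claimed time bound. Put

$$
\lambda:=\Big\lceil\frac{\gamma N}{6BL}\Big\rceil\ge\frac6\gamma.
$$

*Distribution of the variables.* There are at most $3N$ variables, and each shares a clause with at most $2B$ others. Colour them greedily with $2B+1$ colours, such that variables in a common clause have different colours. Split the colour classes into sets of at most $L-1$ variables, and use one cell for each set. The variables of a clause then lie in different cells, and the number of cells satisfies

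$$
m\le\frac{3N}{L-1}+2B+1\le(2B+7)\frac NL\le\mu\lambda. \tag{15}
$$

We first construct a polynomial in $y\in(\mathbb R^L)^m$. Each variable $v$ receives a coordinate $y_v$ in its cell. One further coordinate in each cell is its *reference*, and $\bar y_v$ denotes the reference of the cell that contains $v$.

For a clause $\mathcal C$, let $\sigma_v:=1$ if $v$ occurs positively in $\mathcal C$, and $\sigma_v:=-1$ if it occurs negatively. Put

$$
f_{\mathcal C}(y):=\prod_{v\in\mathcal C}\bar y_v-\prod_{v\in\mathcal C}\frac{\bar y_v-\sigma_vy_v}2.
$$

If all references equal one and the $y_v\in\{-1,1\}$ encode an assignment, then $f_{\mathcal C}$ is one if $\mathcal C$ is satisfied and zero otherwise.

*Tests.* We amplify the gap by sampling products of clauses, in the manner of the randomized products of Berman and Schnitger [3]. A *test* draws $\lambda$ clauses independently and uniformly. It keeps each clause that shares no cell with a previously kept clause. The polynomial of the test is the product of the $f_{\mathcal C}$ over the kept clauses and of the references of all remaining cells. It is linear in the coordinate vector of each cell and has at most $8^\lambda$ monomials.

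Let $f$ be the mean of the polynomials of $Q:=4N4^\lambda$ independent tests. In each cell, substitute the forms $g_1,\dots,g_L$ for the $L$ coordinates. This gives a multilinear form $F\in\mathcal H^{\otimes M}$ with $M=2hm$. The output is

$$
A:=F^\sharp,\qquad \theta:=4r^M(1-\gamma/2)^{2\lambda}.
$$

The order of $A$ is $d=10\ell hm$. By (15) and the choice of $h$,

$$
\varepsilon d\le\gamma\lambda/8. \tag{16}
$$

*Size.* The form $F$ is a sum of at most $Q8^\lambda$ terms, each of which is a multiple of a product of one form $g_k$ per cell. By Lemma 3.5, it has an explicit TTD with ranks at most $2Q8^\lambda\dim\mathcal H$. Moreover, $\dim\mathcal H\le(nr)^3\le1/\varepsilon$. Thus $A$ is constructed in time $(N/\varepsilon)^{O(1)}2^{O(\lambda)}$, and $\lambda=O(N/\kappa)$ by (14).

*Yes-instances.* Encode a satisfying assignment by a sign vector $y^*$ whose references equal one. By Lemma 3.5, there is a point of $\mathcal S^M$ at which the forms $g_k$ take values $y\in[-1,1]^{mL}$ with $\|y-y^*\|_\infty\le\eta$.

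Each of the two products in $f_{\mathcal C}$ has at most three factors, all in $[-1,1]$. Hence $f_{\mathcal C}(y)\ge1-6\eta$, and each reference is at least $1-\eta$. The polynomial of a test has at most $m$ factors. Using (13) and (15),

$$
f(y)\ge(1-6\eta)^m\ge e^{-12\eta m}\ge e^{-\gamma\lambda/4}.
$$

Lemma 3.3, inequality (16) and $\gamma\lambda\ge6$ now give

$$
e^{-\varepsilon d}\nu(A)\ge r^{M/2}e^{-3\gamma\lambda/8}>2r^{M/2}e^{-\gamma\lambda/2}\ge\sqrt\theta.
$$

*No-instances.* Fix an assignment and set all references to one. A clause shares a cell with at most $3BL$ clauses. At any draw of a test, the clauses kept so far therefore exclude at most $3BL(\lambda-1)\le\gamma N/2$ clauses. Conditionally on the previous draws, the next clause is both violated and kept with probability at least $\gamma/2$.

The polynomial of a test thus takes a value in $\{0,1\}$ with mean at most $\delta:=(1-\gamma/2)^\lambda$. Since $\delta\ge2^{-\lambda}$, Hoeffding's inequality gives

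$$
\Pr[f>2\delta]\le e^{-2Q\delta^2}\le e^{-8N}.
$$

There are at most $2^{3N}$ assignments. With probability at least $0.99$, we therefore have $0\le f\le2\delta$ at all of them.

Suppose that this event occurs. Changing all signs in one cell changes only the sign of $f$, so $|f|\le2\delta$ at every vertex of $[-1,1]^{mL}$. Since $f$ is affine in each coordinate, this bound holds on the whole cube. The first property in Lemma 3.5 then gives $\|F\|_\sigma\le2\delta$. By Lemma 3.3, $\nu(A)\le2\delta r^{M/2}=\sqrt\theta$. ∎

For fixed $n$, $r$ and $\varepsilon$, applying Algorithm 1 to this tensor takes time $2^{O(N)}$, like exhaustive search over the assignments. Any saving in the exponent of Algorithm 1 carries over to gap-3SAT.

**Corollary 4.3.**

1. *Fix $n$, $r$ and $\varepsilon$ as in Theorem 4.2. If $\omega=e^{-\varepsilon d}$ can be attained in time $O(S^{\kappa'})$, with $\kappa'\ge1$, then gap-3SAT has a randomized algorithm with running time $2^{C'N\kappa'/\kappa}\operatorname{poly}(N)$. The constant $C'$ depends only on $B$ and $\gamma$.*
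2. *Assume Hypothesis 2.2. Let $n\ge2$ and $r\ge1$ be functions of $\varepsilon$, possibly constant, that are computable in time polynomial in $1/\varepsilon$ and satisfy $nr^2\le\varepsilon^{-1/4}$ for small $\varepsilon$. For no $\zeta\in(0,1)$ is there an algorithm that, given $\varepsilon$ and a TTD of mode size $n$, attains $\omega=e^{-\varepsilon d}$ at rank $r$ in time $S^{O(\kappa^{1-\zeta})}$.*

*Proof.* Apply the assumed algorithm to the tensor of Theorem 4.2, and accept if $\|X\|^2>\theta$. By (6), the answer is correct with probability at least $0.99$. The number $\|X\|^2$ is computed in time polynomial in the length of the output. This proves the first statement.

For the second, choose $1/\varepsilon:=\lceil\sqrt N\rceil$. For large $N$, Theorem 4.2 applies, and $\sqrt N\le\kappa=O(N^{5/8}\ln N)$. The logarithm of the total running time is

$$
O\big(\kappa^{1-\zeta}(\ln N+N/\kappa)\big)=O\big(N^{2/3}+N^{1-\zeta/2}\big).
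$$

Together with Lemma 2.1, this contradicts Hypothesis 2.2. ∎

In particular, under Hypothesis 2.2, none of the three powers in $nr^2\varepsilon^{-1}$ can be lowered while the other two are kept. The power of $r$ cannot be lowered even for $n=2$.

If gap-3SAT requires randomized time $2^{\Omega(N)}$, as the gap exponential time hypothesis asserts [15, 8], then the first statement shows that the best exponent is $\Theta(\kappa)$ for every fixed triple $(n,r,\varepsilon)$ in the stated range. This stronger assumption is not used anywhere else.

### 4.3 Rank increase

To increase the rank, the method in [20] projects onto subcones of the tangent cone instead of the whole cone. The next proposition shows that projecting onto the whole cone is at least as hard as rank reduction.

**Proposition 4.4.** *Let $d\ge2$, and let $\mathcal T$ be the tangent cone at $X:=e_{n+1}^{\otimes d}$ to the variety of tensors of mode size $n+1$ and TT-rank at most $r+1$. If a tensor $A$ of mode size $n$ is padded with zeros, then its projections onto $\mathcal T$ have norm $\nu(A)$.*

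*Proof.* The norm of a projection is the maximum of $\langle A,G\rangle$ over the unit tensors $G\in\mathcal T$. If $Y$ has TT-rank at most $r$, then $X+tY$ has TT-rank at most $r+1$ for all $t$. Hence $Y\in\mathcal T$, and the maximum is at least $\nu(A)$.

Conversely, by [20, Lemma 2.1], every $G\in\mathcal T$ is the sum of one TTD with ranks $r$ and of terms that contain a core of $X$. The latter terms vanish on $\{1,\dots,n\}^d$. The restriction of $G$ to this index set thus has TT-rank at most $r$, and $\langle A,G\rangle\le\nu(A)\|G\|$. ∎

By Section 2.3, Theorem 4.1 and Corollary 4.3 therefore also apply to approximate projections onto the tangent cone, already at a point of rank one.

## 5 Conclusions

The angle constant of [20] is sharp for TT-rounding when $n=R\ge2r$. Unless FPT = W[1], its exponential decay in the order cannot be avoided in polynomial time. The base of the exponential can be raised to $e^{-\varepsilon}$ at the cost $S^{O(\kappa)}$, with $\kappa=nr^2\varepsilon^{-1}\ln(1/\varepsilon)$. For small $\varepsilon\le(nr^2)^{-4}$, this exponent matches exhaustive search for gap-3SAT, and under Hypothesis 2.2 it cannot be lowered by a power.

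These are worst-case statements, and they do not affect the good behaviour of TT-rounding on tensors close to the variety. The best exponent for $\varepsilon>(nr^2)^{-4}$, in particular for constant $\varepsilon$ and growing $n$ or $r$, is not determined here.

## A Nets of cores

Algorithm 1 uses the following form of the usual volume argument.

**Lemma A.1.** *Sets $\mathcal N_i\subseteq\mathcal B_i$ of rational cores that satisfy (7) can be constructed in time $(p/\varepsilon)^{O(p)}$.*

*Proof.* Put $\eta:=\varepsilon/4$. We measure distances in the norm $Y\mapsto\|Y^{\mathrm R}\|_2$, whose unit ball $\mathcal B_i$ has dimension at most $p$.

Let $\mathcal G$ be the set of points of $\mathcal B_i$ with entries in $\frac{\eta}{4p}\mathbb Z$. For $Y\in\mathcal B_i$, rounding the entries of $(1-\eta/4)Y$ to this grid causes an error of at most $\eta/8$. The result lies in $\mathcal G$, at distance at most $\eta/2$ from $Y$.

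Select greedily a maximal subset $\mathcal N_i\subseteq\mathcal G$ with pairwise distances greater than $\eta/2$. Every point of $\mathcal B_i$ is then within $\eta$ of $\mathcal N_i$. The balls of radius $\eta/4$ around the selected points are disjoint and lie in $(1+\eta/4)\mathcal B_i$. Hence $|\mathcal N_i|\le(1+4/\eta)^p\le(17/\varepsilon)^p$. For a linear functional $\varphi$,

$$
\max_{\mathcal B_i}|\varphi|\le\max_{\mathcal N_i}|\varphi|+\eta\max_{\mathcal B_i}|\varphi|,
$$

and $1-\eta\ge e^{-\varepsilon/2}$ gives (7).

Only $(p/\varepsilon)^{O(p)}$ grid points have to be examined. Each comparison of norms is a semidefiniteness test for a rational matrix and takes polynomial time. ∎
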